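# Exchanging Probabilistic Labels: A Formula for Comparing Regular Label Formats

Claude

*Autonomous unpublished manuscript*

**Abstract**

A training instance can be annotated with one 0/1 label, with several votes, or with a noisy probability. By comparing error bounds, Peng, Wong and Yu suggested that noisy probabilities are no worse than 0/1 labels. We compare the formats themselves, over all binary classification models on countable feature spaces that satisfy Tsybakov's noise condition with exponent $\gamma$.

For any two formats meeting three regularity conditions, we give a formula for the worst-case number of labels of one format needed to replace $n$ labels of the other. It involves only Hellinger distances between single labels. It is exact up to logarithmic factors in the two sample sizes and a constant factor in the error. For general formats, the lower bound measures the error on a subpopulation, but the following consequences do not need this.

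Let $a$ and $b$ be the sample complexity exponents of a model for 0/1 labels and for probabilities with a fixed level of Gaussian noise, and let $\tau=(2+\gamma)/(1+\gamma)$. The attainable finite pairs are exactly the non-negative ones with $a-\tau\le b\le a+\min(a,\tau/2)$, so either format can be polynomially better. The value of the positive noise level never affects $b$, but truncating the noisy probabilities to $[0,1]$ can double it.

## 1 Introduction

In binary classification, an instance with features $x$ belongs to class 1 with an unknown probability $\eta(x)$. A training dataset reports something about $\eta(x)$ for each of its instances. We call the random mechanism that produces the report a *label format*.

**Motivation:** Whoever collects a dataset has to choose a format, and several are in common use.

*Clear-Cut Labels:* One labeler answers 0 or 1.

*Crowdsourcing:* Several labelers answer, and their votes are counted.

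*Probabilistic Labels:* An expert reports $\eta(x)$ with some noise. The report may then be truncated to $[0,1]$ or rounded to a few categories.

Peng, Wong and Yu [1] studied probabilistic labels with Gaussian noise. They stated an error bound of $\tilde O(n^{-(2+\gamma)/4})$ for a regression-based classifier and compared it with known bounds for clear-cut labels. The question behind their work is how much one format is worth in terms of another. Two upper bounds cannot settle this question, and an analysis of one hypothesis class settles it only for that class.

**Exchanging Label Formats:** Suppose that a learner reaches excess error $\epsilon$ with $n$ labels of format $V$. How many labels of format $W$ are always enough to do as well?

There are two challenges. The first is that $W$-labels usually cannot simulate $V$-labels. An instance may never appear twice, so we cannot collect several labels for it. The second is that we assume no structure in the model, such as convexity, smoothness or finite VC dimension. The minimax risk is therefore unknown under both formats.

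**Contributions:** Throughout, the feature space is countable, the formats are regular (Definition 1), and Tsybakov's noise condition holds. Let $\tau=(2+\gamma)/(1+\gamma)$.

Firstly, we show that the answer is
$$n\cdot\sup\left\{\frac{d_V(P,Q)}{d_W(P,Q)+\epsilon^{\tau}}\;:\;d_V(P,Q)\ge \frac1n\right\},$$
up to logarithmic factors in the two sample sizes and a constant factor in the error. Here $P$ and $Q$ are distributions of a probability $p\in[0,1]$, and $d_V$ is the squared Hellinger distance between the laws of one $V$-label under $p\sim P$ and under $p\sim Q$. The upper bound converts any learner, on all admissible distributions at once. For general formats, the lower bound measures the error on a subpopulation.

Secondly, we show that a single number $\theta(V,W)\in[0,1]$ determines the worst-case change in the exponent of the sample complexity.

Thirdly, we compute this number for five pairs of formats arising in [1], with matching lower bounds for the error on the whole population. In particular, we find every pair of finite exponents that clear-cut and probabilistic labels can have in one model.

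Section 2 reviews related work and Section 3 defines the problem. Section 4 gives the classifier and the general theorems, and Section 5 applies them. Section 6 discusses the assumptions and Section 7 concludes. All proofs are in the appendix.

## 2 Related Work

### 2.1 Classification with Non-Classical Labels

[2] trained classifiers on probabilistic labels through their ordering, and [1] through regression. [3] allowed a labeler to answer "difficult". [4] asked when repeated labeling is worth its cost. [5] analyzed repeated labels in generalized linear models, and [6] showed that, for large budgets, one label per instance is best for comparing two fixed classifiers. Each of these studies fixes a model, an algorithm or a task. Our comparison ranges over all models and learners.

The work closest in aim is that of van Rooyen and Williamson [7], who asked for a general way to compare types of corrupted data. Building on [8], they gave upper bounds for corrected empirical risk minimization under invertible corruptions of finite observation spaces. They also showed how lower bounds obtained by Le Cam's method change under corruption. Their two bounds use different coefficients. Ours use the same quantity, and neither of our formats has to be a corruption of the other.

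### 2.2 Traditional Classification and Comparison of Channels

The noise condition is due to Tsybakov [9]. Rates for VC classes under it were studied in [10] and recently sharpened in [11].

Hopkins, Kane, Lovett and Mahajan [12] convert learners by running them on all labelings of a sample and validating the resulting list. For a format with finitely many labels, this idea costs a factor of about $\epsilon^{-\tau}$ whatever the two formats are. We also build and validate a list, but its length depends only on the information that $W$ fails to supply.

The *less noisy* order of Körner and Marton [13] compares channels by mutual information and is preserved under products; see [14]. Lemma A.2 is that product argument with an additive error. The error term is essential here, since for many of our pairs no constant multiple of one information dominates the other. [15] compares repeated experiments with two possible states.

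To remove the additive error we use boosting [16] and sample compression [17], in the way [18] uses them for partial concept classes. The lower bound uses Assouad's method, and Section 5 uses moment-matching techniques of the kind surveyed in [19].

## 3 Problem Definition

**Traditional Setting:** Let $\mathcal X$ be a countable feature space. A *distribution* is a pair $\mathcal D=(\mu,\eta)$, where $\mu$ is a probability measure on $\mathcal X$ and $\eta:\mathcal X\to[0,1]$. The Bayes classifier is $h^*=\mathbb I_{\eta\ge1/2}$.

We allow the error to be measured on a known *target set* $\mathcal X_0\subseteq\mathcal X$. The *excess error* of $h:\mathcal X\to\{0,1\}$ is
$$E(h)=\sum_{x\in\mathcal X_0}\mu(x)\,|2\eta(x)-1|\;\mathbb I_{h(x)\ne h^*(x)}.$$
The usual excess error, used in [1], is the case $\mathcal X_0=\mathcal X$.

**Our Setting:** A *format* $W$ is a family $(W_p)_{p\in[0,1]}$ of probability measures on a label space. A *$W$-example* is a pair $(X,Z)$ with $X\sim\mu$ and $Z\sim W_{\eta(X)}$. A *$W$-learner* $A$ maps a fixed number of independent $W$-examples to a classifier, possibly at random. We write $\bar E(A)$ for its expected excess error.

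Let $\mathrm{Hel}(\nu,\nu')=1-\int\sqrt{d\nu\,d\nu'}$ denote the squared Hellinger distance.

**DEFINITION 1. (REGULAR FORMAT)** *A format $W$ is regular, with constant $K\ge1$, if the following hold.*

1. *There is a probability measure $W_*$ dominating every $W_p$, with $\int(dW_p/dW_*)^2\,dW_*\le K$ for all $p$.*
2. *There is a function $\psi$ of the label, with values in $[-1,1]$, such that $\int\psi\,dW_p=\lambda(p)(2p-1)$ and $1/K\le\lambda(p)\le K$ for all $p$.*
3. *$\mathrm{Hel}(W_{1/2-t},W_{1/2+t})\le Kt^2$ for $0\le t\le1/4$.*

Condition 1 says that a label carries a bounded amount of information. Conditions 2 and 3 say that its information about the Bayes class is comparable to that of a clear-cut label. The following formats are regular for fixed $k\ge1$ and $\sigma>0$.

- *$k$ votes*, $\mathrm{Bin}_k$: the label is Binomial$(k,p)$. Take $W_*$ uniform and $\psi(z)=2z/k-1$. Clear-cut labels are $\mathrm{Bin}_1$.
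- *Gaussian probabilistic labels*, $\mathrm G_\sigma$: the label is $\mathcal N(p,\sigma^2)$. Take $W_*=\mathcal N(0,\sigma^2)$ and $\psi(z)=\mathrm{sgn}(z-1/2)$.
- *Truncated labels*, $\mathrm{Tr}_\sigma$: the Gaussian label is moved to the nearest point of $[0,1]$. The same $\psi$ works.
- *Three-level labels*, as in the experiments of [1]: the Gaussian label is reported as below $0.3$, "difficult", or above $0.7$. Take $\psi=-1,0,1$ respectively.

For the last two formats, conditions 1 and 3 follow from the Gaussian case by data processing.

**DEFINITION 2. (NOISE CONDITION)** *Fix $\gamma\ge0$ and $c_0\ge4^\gamma$. A distribution satisfies the noise condition if, for all $t\in(0,1/2]$,*
$$\mu\{x\in\mathcal X_0:|\eta(x)-1/2|\le t\}\le c_0t^\gamma .$$

The condition is vacuous when $\gamma=0$. We put $\tau=(2+\gamma)/(1+\gamma)\in(1,2]$.

A *model* is any set of distributions satisfying the noise condition. For a model, let $n_W(\epsilon)$ be the least $n\ge1$ for which some $W$-learner with $n$ examples has $\bar E\le\epsilon$ on the whole model. Its *exponent* is
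$$a_W=\limsup_{\epsilon\to0}\frac{\ln n_W(\epsilon)}{\ln(1/\epsilon)}.$$
An error rate of $n^{-1/a}$ corresponds to the exponent $a$.

**Problem ELF (Exchanging Label Formats):** Given regular formats $V$ and $W$, determine how large the $W$-sample must be, in the worst model, to match $n$ examples of format $V$ at error $\epsilon$.

## 4 Format-Converting Classifier

### 4.1 Construction

Let $A$ be a $V$-learner. Under a distribution $\mathcal D$, let $\pi(x)$ be the probability that $A$ predicts 1 at $x$. Call $x$ *settled* if $|\pi(x)-1/2|\ge1/4$, and put $u(x)=\mathbb I_{\pi(x)>1/2}$. At an unsettled point, $A$ errs with probability at least $1/4$. It is therefore enough to reproduce $u$ on most settled points. We do this in three steps.

*Step 1 (Weak prediction).* We show that, for any number of settled points, a batch of $W$-examples determines their labels $u$ up to a small entropy per point and a fixed deficit. The deficit does not grow with the number of points. Hence, for a suitable $M$, a batch together with $M-1$ correctly labeled points predicts the label of one more point.

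*Step 2 (List).* We do not know these $M-1$ labels, so we try all choices of points and labels from an unlabeled sample. Boosting shows that some majority vote of the resulting predictors is accurate.

*Step 3 (Selection).* We choose among these majority votes with fresh $W$-examples.

If the deficit is small enough that $M=1$, a single majority vote replaces Steps 2 and 3.

### 4.2 Theoretical Analysis

By a *pair* we mean two finitely supported probability measures $P,Q$ on $[0,1]$. Write $PW=\int W_p\,dP(p)$ and $d_W(P,Q)=\mathrm{Hel}(PW,QW)$.

**DEFINITION 3. (EXCHANGE FACTOR)** *With the supremum over pairs, and $\sup\emptyset=0$, let*
$$\Lambda(n,\epsilon)=\sup\left\{\frac{d_V(P,Q)}{d_W(P,Q)+\epsilon^\tau}\;:\;d_V(P,Q)\ge\frac1n\right\}.$$

The constraint keeps only the differences that $n$ labels of format $V$ can detect. The ratio $d_V/d_W$ is the price of detecting such a difference with $W$. The term $\epsilon^\tau$ caps this price, because a difference that matters for classification can also be detected by validation.

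**THEOREM 4.1. (UPPER BOUND)** *Let $V$ and $W$ be regular. There is a constant $C=C(K,c_0,\gamma)$ with the following property. Let $n\ge1$, $\epsilon\in(0,1/2]$ and $\ell=\ln(2n/\epsilon)$. For every target set and every $V$-learner $A$ using $n$ examples, there is a $W$-learner $B$ using at most*
$$C\,\ell^3\,n\,\Lambda(C\ell n,\epsilon)$$
*examples such that, on every distribution satisfying the noise condition,*
$$\bar E(B)\le C\,(\bar E(A)+\epsilon).$$

*Proof:* See Appendix A.

The learner $B$ needs no knowledge of $\mu$ or of a model. If $A$ adapts to easy distributions, then so does $B$, down to error $\epsilon$.

**THEOREM 4.2. (LOWER BOUND)** *Let $V$ and $W$ be regular and let $L\ge1$. There is a constant $C=C(K,\gamma,L)$ with the following property. For all $n$ and $\epsilon\le1/C$ with $\Lambda(n/C,\epsilon)>0$, there are a finite feature space, a target set and a model such that:*

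1. *some $V$-learner with $n$ examples has $\bar E\le\epsilon$ on the whole model;*
2. *every $W$-learner with at most $n\Lambda(n/C,\epsilon)/C$ examples has $\bar E\ge L\epsilon$ on some distribution in the model.*

*If the supremum in $\Lambda$ is restricted to pairs supported on $[0,1/4]$, the statement holds with $\mathcal X_0=\mathcal X$.*

*Proof:* See Appendix B.

For exponents, the function $\Lambda$ reduces to one number. Let $\theta=\theta(V,W)$ be the supremum of those $\beta\in[0,1]$ for which $d_V\le C_\beta\,d_W^{\,\beta}$ holds for all pairs, with some constant $C_\beta$. The value $\beta=0$ is always admissible.

**THEOREM 4.3. (EXPONENTS)** *Let $V$ and $W$ be regular. Every model satisfies*
$$a_W\le\min\{a_V/\theta,\;a_V+(1-\theta)\tau\},\tag{4.1}$$
*where the first term is omitted if $\theta=0$. For each finite $a\ge0$, there is a model, with a suitable target set, in which $a_V=a$ and equality holds.*

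*Proof:* See Appendix C.

## 5 Comparison of Concrete Formats

In this section $\mathcal X_0=\mathcal X$, and $\sigma,\sigma'>0$ and $k\ge1$ are fixed.

**THEOREM 5.1. (EXCHANGE TABLE)** *The following values hold. In each row, the last entry is attained for every finite $a\ge0$.*

| Format $V$ | Replaced by $W$ | $\theta$ | Largest $a_W$ when $a_V=a$ |
|---|---|---|---|
| $\mathrm G_\sigma$ | $\mathrm G_{\sigma'}$ | $1$ | $a$ |
| $\mathrm{Bin}_k$ | $\mathrm G_\sigma$ | $1/2$ | $a+\min(a,\tau/2)$ |
| $\mathrm G_\sigma$ | $\mathrm{Tr}_\sigma$ | $1/2$ | $a+\min(a,\tau/2)$ |
| $\mathrm G_\sigma$ | any regular format with finitely many labels | $0$ | $a+\tau$ |
| $\mathrm{Bin}_{k+1}$ | $\mathrm{Bin}_k$ | $0$ | $a+\tau$ |

**THEOREM 5.2. (CLEAR-CUT VERSUS PROBABILISTIC)** *Let $a,b\ge0$ be finite. There is a model with exponent $a$ for clear-cut labels and exponent $b$ for $\mathrm G_\sigma$ if and only if*
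$$a-\tau\;\le\;b\;\le\;a+\min(a,\tau/2).$$

*Proof:* See Appendix D for both theorems.

**Effect of the Format:** The bounds compared in [1] correspond to $a=\tau$ and $b=4/(2+\gamma)$. This pair lies in the region, so such a gain does occur in some model. The gain comes from the fact that Gaussian labels reveal the spread of $\eta$ over a group of instances that never repeat, while clear-cut labels reveal only its mean.

A loss also occurs. For every $\gamma$, some model has $a=1/2$ and $b=1$. The reason is that telling $\eta=0$ from $\eta=s$ takes about $1/s$ clear-cut labels but about $1/s^2$ Gaussian labels.

**Effect of Noise:** The first row, applied in both directions, shows that the exponent of a model is the same for all $\sigma>0$. This is a general form of the insensitivity to noise observed experimentally in [1].

**Effect of Truncation:** [1] treats truncation as a boundary technicality. The third row shows that it can double the exponent, because high moments of $\eta$ are best seen in the tails of the Gaussian label.

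**Effect of Repeated Labeling:** By the last row, for every $k$ there is a model in which one more vote per instance saves a factor of $\epsilon^{-\tau+o(1)}$ in the number of instances. No model allows a larger drop in the exponent.

## 6 Discussion

Probabilistic labels are no worse than clear-cut labels, in exponent, whenever $\eta$ stays in a fixed closed interval $\mathcal I\subset(0,1)$. To see this, run the proof of Theorem 4.1 on such distributions only. It then holds with $\Lambda$ replaced by the maximum of 1 and the supremum over pairs on $\mathcal I$. For those pairs, $d_{\mathrm{Bin}_1}$ is at most a constant times the squared difference of the means. Lemma D.1 then gives $d_{\mathrm{Bin}_1}\le C_\beta d_{\mathrm G_\sigma}^{\,\beta}$ for every $\beta<1$, and so $b\le a$.

Our theorems do not need the assumption of [1] that reported probabilities are unbiased. They do need the format to be known, regular, and dependent on $x$ only through $\eta(x)$. Exact probabilities ($\sigma=0$) are not regular.

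The lower bounds are worst-case statements. They use specially built models in which labels in one region carry information about decisions in another. For a particular model, the gap between two formats may be much smaller. The converted learner is obtained from a minimax theorem and is not claimed to be computationally efficient.

## 7 Conclusion and Future Work

We showed that the worst-case cost of replacing one regular label format by another is determined, up to logarithmic factors, by distances between single labels. This gives the exact range of exponents for clear-cut and probabilistic labels.

Three questions remain. Firstly, which logarithmic factors in Theorem 4.1 are necessary? Secondly, what is the exact formula for arbitrary formats when $\mathcal X_0=\mathcal X$ is required? Thirdly, is there a similar formula for active learning, where the instances are no longer independent?

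## Appendix A: Proof of Theorem 4.1

Entropy $H$ and mutual information $I$ are measured in nats. Constants in this appendix depend only on $K,c_0,\gamma$. We use the standard inequalities $\mathrm{TV}^2/2\le\mathrm{Hel}\le\mathrm{TV}$ and $2\,\mathrm{Hel}\le\mathrm{KL}$.

**LEMMA A.1. (ONE LABEL)** *Let $U$ and $p\in[0,1]$ be random variables with finitely many values. Given $(U,p)$, draw $Z^V\sim V_p$ and $Z^W\sim W_p$. For $m\ge2$,*
$$I(U;Z^V)\le C_1\ln m\,\Big[\Lambda(m,\epsilon)\big(I(U;Z^W)+\epsilon^\tau\big)+\frac1m\Big].$$

*Proof:* Let $P_U$ be the law of $p$ given $U$, and let $\bar P$ be its unconditional law. Let $q_U$ and $\bar q=\mathbb E q_U$ be the densities of $P_UV$ and $\bar PV$ with respect to $V_*$. Put $r=q_U/\bar q$, and let $\mathbb E'$ denote expectation when $U$ and $Z^V$ are independent with their given marginals. Then
$$I(U;Z^V)=\mathbb E'[r\ln r-r+1].$$

For $r\le m^4$, the integrand is at most $C\ln m\,(\sqrt r-1)^2$. For $r>m^4$, it is at most $r\ln r\le4r^{5/4}\le4r^{3/2}/m$.

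We have $\mathbb E'(\sqrt r-1)^2=2\,\mathbb E\,d_V(P_U,\bar P)$. By Cauchy–Schwarz, $\mathbb Eq_U^{3/2}\le\bar q^{1/2}(\mathbb Eq_U^2)^{1/2}$. Condition 1 also holds for mixtures of the $V_p$, so
$$\mathbb E'r^{3/2}=\int\bar q^{-1/2}\,\mathbb Eq_U^{3/2}\,dV_*\le\int(\mathbb Eq_U^2)^{1/2}dV_*\le\sqrt K.$$
Hence
$$I(U;Z^V)\le 2C\ln m\;\mathbb E\,d_V(P_U,\bar P)+4\sqrt K/m.$$
By Definition 3, every pair satisfies $d_V\le\Lambda(m,\epsilon)(d_W+\epsilon^\tau)+1/m$. Finally, $\mathbb E\,d_W(P_U,\bar P)\le I(U;Z^W)$. ∎

**Parameters.** Set
$$m=C_3\ell n,\qquad \Lambda=\Lambda(m,\epsilon),\qquad \kappa=\lceil C_1\Lambda\ln m\rceil,$$
$$\delta=C_1\ln m\,(\Lambda\epsilon^\tau+1/m),\qquad N_0=C_2\kappa n,\qquad M=\lceil32C_2n\delta\rceil .$$
Here $C_2$ is an absolute even integer, fixed in Lemma A.3. We then take $C_3$ so large that $m\ge2K^2$ and $32C_1C_2\,n\ln m/m\le1/2$.

Condition 2 gives $\mathrm{TV}(V_0,V_1)\ge1/K$, so $\mathrm{Hel}(V_0,V_1)\ge1/(2K^2)$. Therefore $1/(4K^2)\le\Lambda\le\epsilon^{-\tau}$. It follows that
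$$N_0=O(\ell n\Lambda),\qquad\text{and either }M=1\text{ or }M=O(\ell n\Lambda\epsilon^\tau).\tag{A.1}$$
In particular, $M=O(\ell n)$. A *batch* means $N_0$ independent $W$-examples.

**LEMMA A.2. (MANY LABELS)** *Draw $\mathcal D$ from a finitely supported prior, and let $U$ be a function of $\mathcal D$. Let $T^W$ be a batch. Let $T^V$ consist of $N_0$ independent slots, each holding a $V$-example with probability $1/\kappa$ and empty otherwise. Then*
$$H(U\mid T^W)\le H(U\mid T^V)+C_2n\delta .$$

*Proof:* Replace the slots of $T^V$ by $W$-examples one at a time. At a given step, let $R$ be the contents of all other slots. Given $\mathcal D$, the current slot is independent of $R$.

Apply Lemma A.1 conditionally on $R$ and on the feature $X$ of the current example, with $p=\eta(X)$. Since $\kappa\ge1$,
$$I(U;X,Z^V\mid R)=I(U;X\mid R)+I(U;Z^V\mid X,R)\le\kappa\,I(U;X,Z^W\mid R)+\delta .$$
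The slot of $T^V$ carries a fraction $1/\kappa$ of the information on the left. So each replacement increases the conditional entropy of $U$ by at most $\delta/\kappa$, and $N_0\delta/\kappa=C_2n\delta$. ∎

**LEMMA A.3. (WEAK PREDICTION)** *For each $\mathbf x=(x_1,\dots,x_M)\in\mathcal X^M$, there are maps $\phi_{\mathbf x,1},\dots,\phi_{\mathbf x,M}$, each taking a batch and $M-1$ bits to a bit, with the following property. For every $\mathcal D$ under which all the $x_i$ are settled,*
$$\frac1M\sum_{i=1}^M\Pr\Big(\phi_{\mathbf x,i}\big(T^W,(u(x_j))_{j\ne i}\big)\ne u(x_i)\Big)\le\frac18 .$$

*Proof:* Take a finitely supported prior on such distributions. Put $U_i=u(x_i)$ and $U=(U_1,\dots,U_M)$.

By Chebyshev's inequality, $T^V$ contains at least $C_2n/2$ examples except with probability $4/C_2$. These allow $C_2/2$ independent runs of $A$. Since $x_i$ is settled, their majority at $x_i$ differs from $U_i$ with probability at most $e^{-C_2/16}$. By Fano's inequality, we can fix an absolute constant $C_2$ such that $H(U_i\mid T^V)\le1/32$.

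The chain rule and Lemma A.2 give
$$\sum_{i=1}^MH\big(U_i\mid (U_j)_{j\ne i},T^W\big)\le H(U\mid T^W)\le\frac M{32}+C_2n\delta\le\frac M{16}.$$
The Bayes error of predicting a bit is at most its conditional entropy. So, for this prior, some maps have average error at most $1/16$.

Now allow randomized maps, viewed as $[0,1]$-valued functions. The law of a batch is always dominated by the $N_0$-fold product of (counting measure on $\mathcal X$) $\times\,W_*$. The randomized maps form a convex, weak-* compact subset of a finite product of the corresponding $L^\infty$ spaces. For each $\mathcal D$, the average error is affine and continuous on this set.

By the minimax theorem [20], the minimum over this set of the supremum over finitely supported priors equals the supremum of the minimum. Hence one family of randomized maps has average error at most $1/16$ for all such $\mathcal D$. Rounding at $1/2$ at most doubles the error. ∎

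**Reduction to settled points.** Fix $\mathcal D$ satisfying the noise condition, and let
$$e(h)=\mu\{x\text{ settled}:h(x)\ne u(x)\}.$$
Suppose that $h(x)\ne h^*(x)$, and that either $x$ is unsettled or $h(x)=u(x)$. Then $A$ errs at $x$ with probability at least $1/4$. Therefore
$$E(h)\le4\bar E(A)+e(h).\tag{A.2}$$

If $M=1$, let $B$ predict at $x$ by the majority of $\phi_{x,1}$ over $O(\ell)$ independent batches. Hoeffding's inequality gives $\mathbb E\,e(h)\le\epsilon$, and (A.1) and (A.2) prove the theorem. Assume from now on that $M\ge2$.

**Building the list.** A *hint* consists of an index $i$, points $(x_j)_{j\ne i}$ and bits $(b_j)_{j\ne i}$. A hint and a batch $T$ define the classifier
$$x\mapsto\phi_{\mathbf x,i}(T,(b_j)_{j\ne i}),$$
where $\mathbf x$ has $x$ in position $i$.

Let $\nu$ be any finitely supported distribution on settled points. Choose $i$ uniformly, draw the $x_j$ independently from $\nu$, and put $b_j=u(x_j)$. By Lemma A.3, the resulting classifier has expected $\nu$-error at most $1/8$ with respect to $u$. Markov's inequality gives:

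(∗) With probability at least $1/2$ over $T$, some hint with points in the support of $\nu$ gives $\nu$-error at most $1/4$.

The learner draws $s=\lceil C_4M\ell^2/\epsilon\rceil$ examples and keeps only their features, as a sequence $S$. It also draws $J=\lceil C\ln(s/\epsilon)\rceil$ independent batches.

A *description* either skips each batch or assigns it a hint whose points are specified by positions in $S$. It defines the majority vote of the resulting classifiers, with ties resolved to 0. Let $\mathcal L$ be the list of all these majority votes. There are at most
$$(1+M(2s)^{M-1})^J\le(4s)^{MJ}$$
descriptions, and each uses at most $MJ$ positions of $S$.

We claim that, with probability at least $1-\epsilon$, some member of $\mathcal L$ agrees with $u$ on all settled points of $S$. For the analysis only, give these points equal weights and go through the batches in order. If the current batch has a hint of weighted error at most $1/4$, use it. Multiply the weights of its mistakes by $\sqrt3$ and the other weights by $1/\sqrt3$. Otherwise skip the batch.

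Each used batch multiplies the total weight by at most $\sqrt3/2$. A point on which the final majority is wrong or tied retains at least its initial weight. So no such point remains once more than $7\ln s$ batches have been used. By (∗), each batch is used with conditional probability at least $1/2$. A Chernoff bound proves the claim when the constant in $J$ is large enough.

Next, fix the batches and a description, and condition on the points of $S$ that it uses. If its classifier has $e(h)>\epsilon$, then it agrees with $u$ on all remaining settled points of $S$ with probability at most $e^{-\epsilon(s-MJ)}$. Both $J$ and $\ln s$ are $O(\ell+\ln C_4)$. Hence, for large $C_4$,
$$(4s)^{MJ}e^{-\epsilon(s-MJ)}\le\epsilon .$$

By a union bound and (A.2), with probability at least $1-2\epsilon$ the list contains a classifier $h_0$ with
$$E(h_0)\le4\bar E(A)+\epsilon .$$
Moreover, $\ln|\mathcal L|=O(M\ell^2)$ always holds.

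**Selection.** Draw $N_1$ fresh $W$-examples. Output a classifier $\hat h\in\mathcal L$ that maximizes the empirical mean of $\mathbb I_{X\in\mathcal X_0}\,\psi(Z)h(X)$. Equivalently, $\hat h$ minimizes the empirical mean of
$$\xi_h=\mathbb I_{X\in\mathcal X_0}\,\psi(Z)\,(h^*(X)-h(X))\in[-1,1].$$

Condition 2 gives $E(h)/K\le\mathbb E\xi_h\le KE(h)$. For $t\le1/2$, the noise condition gives
$$\mathbb E\xi_h^2\le\mu\{x\in\mathcal X_0:h(x)\ne h^*(x)\}\le c_0t^\gamma+E(h)/(2t).$$
Taking $t=\frac12(E(h)+\epsilon)^{1/(1+\gamma)}$, or using the trivial bound when $E(h)+\epsilon>1$, we get $\mathbb E\xi_h^2\le C(E(h)+\epsilon)^{2-\tau}$.

By Bernstein's inequality, the empirical mean of $\xi_h$ deviates from $\mathbb E\xi_h$ by more than $(E(h)+\epsilon)/(2K)$ with probability at most $2\exp(-N_1\epsilon^\tau/C)$. With $N_1=O(M\ell^2\epsilon^{-\tau})$, no member of $\mathcal L$ has such a deviation, except with probability $\epsilon$. Comparing $\hat h$ with $h_0$ then gives
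$$E(\hat h)\le(2K^2+1)E(h_0)+2\epsilon .$$
Since $E\le1$, the failure events add at most $3\epsilon$ in expectation.

By (A.1) and $\tau\ge1$, the number of examples used is $JN_0+s+N_1=O(\ell^3n\Lambda)$. ∎

## Appendix B: Proof of Theorem 4.2

Fix a pair $(P,Q)$ with rational weights, an integer $k\ge1$ and $t\in(0,1/4]$. Put $\alpha=t^\gamma/2$. The feature space has two kinds of points:

- $k$ *decision points* $y_1,\dots,y_k$, each of mass $\alpha/k$;
- $k$ *cells*, each of total mass $(1-\alpha)/k$, spread equally over $\Gamma$ points. Here $\Gamma$ is a large multiple of the denominators of $P$ and $Q$.

For $\omega\in\{0,1\}^k$, set $\eta(y_j)=1/2+(2\omega_j-1)t$. On cell $j$, the values of $\eta$ have empirical distribution $P$ if $\omega_j=0$ and $Q$ if $\omega_j=1$. The model contains every $\omega$ and every arrangement of these values within the cells.

The target set consists of the decision points. If $P$ and $Q$ are supported on $[0,1/4]$, we take the whole space instead, and our learners predict 0 on the cells without error. In both cases the noise condition holds, because $c_0\ge4^\gamma$.

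For $F\in\{V,W\}$, put
$$\rho_F=\frac{(1-\alpha)\,d_F(P,Q)+\alpha\,\mathrm{Hel}(F_{1/2-t},F_{1/2+t})}{k}.$$
Conditions 2 and 3 show that the last Hellinger distance is of order $t^2$. Hence, with constants depending only on $K$,
$$\rho_F\asymp\frac{d_F(P,Q)+t^{2+\gamma}}k .\tag{B.1}$$

**LEMMA B.1.** *If $\Gamma$ is large enough, then for $F\in\{V,W\}$ the minimax expected excess error with $N$ examples of format $F$ is at most $t^{1+\gamma}e^{-N\rho_F}$. If $N\le1/(8\rho_F)$, it is at least $t^{1+\gamma}/8$.*

*Proof:* An error at one decision point costs $t^{1+\gamma}/k$.

Define the *reduced data* by replacing each cell point with the index of its cell. The law of a reduced example depends only on $\omega$. Flipping $\omega_j$ changes this law by squared Hellinger distance exactly $\rho_F$, and the likelihood ratio does not involve the other bits. The likelihood ratio test for $\omega_j$ errs with probability at most $(1-\rho_F)^N$. This proves the upper bound.

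For the lower bound, choose $\omega$ and the arrangements uniformly at random. If $N\rho_F\le1/8$, the two laws of the reduced data that differ in $\omega_j$ have Hellinger affinity at least $7/8$. Their total variation distance is therefore at most $1/2$. So any rule based on the reduced data errs on $\omega_j$ with probability at least $1/4$.

To generate the full data, first draw positions in a fixed arrangement of each cell, and then rename the positions by a uniformly random permutation. Except with probability $N^2/\Gamma$, no position is drawn twice. On that event, the displayed points within each cell are uniformly random distinct points, independent of $\omega$ and of the reduced data.

Thus the full data can be simulated from the reduced data up to total variation distance $N^2/\Gamma$. Take $\Gamma\ge\max_F\rho_F^{-2}$. Then each decision point is misclassified with probability at least $1/8$. ∎

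To prove the theorem, choose a pair with $d_V\ge C/n$ whose ratio is at least half of $\Lambda(n/C,\epsilon)$. By continuity, we can make its weights rational while keeping $d_V\ge C/(2n)$ and a ratio of at least $\Lambda(n/C,\epsilon)/4$. Put
$$t^{1+\gamma}=8L\epsilon,\qquad k=\left\lfloor\frac{n\,d_V}{2\ln(8L)}\right\rfloor .$$
For large $C$, we have $t\le1/4$ and $k\ge1$.

Since $n\rho_V\ge nd_V/(2k)\ge\ln(8L)$, Lemma B.1 gives part 1. Since $t^{2+\gamma}=(8L\epsilon)^\tau$, (B.1) shows that $1/(8\rho_W)$ is at least a constant multiple of $nd_V/(d_W+\epsilon^\tau)$, where the constant does not depend on $C$. Lemma B.1 then gives part 2 for large $C$. ∎

## Appendix C: Proof of Theorem 4.3

**Upper bound.** We may assume that $a_V<\infty$. If $0<\beta<\theta$, every pair with $d_V\ge1/m$ satisfies
$$\frac{d_V}{d_W+\epsilon^\tau}\le C\,d_V^{\,1-1/\beta}\le C\,m^{1/\beta-1}$$
and
$$\frac{d_V}{d_W+\epsilon^\tau}\le\frac{C\,d_W^{\,\beta}}{d_W+\epsilon^\tau}\le C\,\epsilon^{-(1-\beta)\tau}.$$
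If $\theta=0$, we use $\Lambda\le\epsilon^{-\tau}$ instead. Apply Theorem 4.1 with $n=n_V(\epsilon)\le\epsilon^{-a_V-o(1)}$, so that $\ell=O(\ln(1/\epsilon))$. Letting $\epsilon\to0$ and then $\beta\to\theta$ gives (4.1).

For equality we combine models of different scales.

**LEMMA C.1.** *Let $\epsilon_j\to0$. Suppose that pairs $(P_j,Q_j)$ satisfy*
$$d_F(P_j,Q_j)+\epsilon_j^\tau=\epsilon_j^{\,x_F+o(1)}\qquad\text{for }F\in\{V,W\}.$$
*Then, for every $w\ge0$, there is a model with $a_V=w+x_V$ and $a_W=w+x_W$. If all the pairs are supported on $[0,1/4]$, we may take $\mathcal X_0=\mathcal X$.*

*Proof:* Perturb the weights to be rational without changing the hypothesis, and discard finitely many $j$ so that $\epsilon_j\le4^{-(1+\gamma)}$. For each $j$, take the model of Appendix B with $t^{1+\gamma}=\epsilon_j$ and $k=\lceil\epsilon_j^{-w}\rceil$. Place these models on disjoint sets of features and take their union. A single example reveals $j$.

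By (B.1), the $j$th model has $1/\rho_F=\epsilon_j^{-w-x_F+o(1)}$. The lower bound of Lemma B.1 gives $n_F(\epsilon_j/9)\ge1/(8\rho_F)$, so $a_F\ge w+x_F$.

Conversely, fix $\epsilon$. If $\epsilon_j\le\epsilon$, one example is enough for the $j$th model. If $\epsilon_j>\epsilon$, then $\lceil\rho_F^{-1}\ln(1/\epsilon)\rceil$ examples are enough. The maximum of these numbers is at most $\epsilon^{-w-x_F-o(1)}$. ∎

**Equality.** There are three cases.

*Case 1: $\theta=1$.* Use a fixed pair with $d_V,d_W>0$, such as the point masses at 0 and 1, and take $w=a$.

*Case 2: some pair has $d_W=0<d_V$.* Then $\theta=0$. This fixed pair gives $x_V=0$ and $x_W=\tau$. Take $w=a$.

*Case 3: neither of the above.* By the definition of $\theta$, for every large $j$ there is a pair with $d_W>0$ and $d_V>j\,d_W^{\,\theta+1/j}$. Along this sequence, $d_W\to0$ and $d_V=d_W^{\,\theta+o(1)}$.

- If $\theta=0$, define $\epsilon_j$ by $d_W=\epsilon_j^\tau$, and take $w=a$.
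- If $\theta>0$ and $a>0$, put $x=\min(a,\theta\tau)$ and define $\epsilon_j$ by $d_W=\epsilon_j^{x/\theta}$. Then $x_V=x$ and $x_W=x/\theta$. Taking $w=a-x$ gives equality in (4.1).
- If $\theta>0$ and $a=0$, a model with a single distribution gives equality. ∎

## Appendix D: Proofs of Theorems 5.1 and 5.2

Constants may now depend on the formats and on $\beta$. For a pair $(P,Q)$, put
$$\Delta=P-Q,\qquad m_j=\int p^j\,d\Delta,\qquad S_\sigma=\sum_{j\ge1}\frac{m_j^2}{\sigma^{2j}\,j!}.$$
Note that $|m_j|\le1$. The density of $P\mathrm G_\sigma$ with respect to $\mathcal N(0,\sigma^2)$ is
$$q_P(z)=\int e^{(pz-p^2/2)/\sigma^2}dP(p).$$
Let $g=q_P-q_Q$. In this appendix, $\mathbb E$ denotes expectation over $z\sim\mathcal N(0,\sigma^2)$. A Gaussian integral gives
$$\mathbb Eg^2=\iint e^{pp'/\sigma^2}d\Delta(p)\,d\Delta(p')=S_\sigma .$$

**LEMMA D.1.** *For every $\beta\in(0,1)$ and all pairs,*
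$$d_{\mathrm G_\sigma}\le CS_\sigma^{\,\beta},\qquad S_\sigma\le C\,d_{\mathrm G_\sigma}^{\,\beta},\qquad S_\sigma\le CS_{\sigma'}^{\,\beta}.$$

*Proof:* Let $\Omega(z)=e^{(|z|+1)/\sigma^2}$, which has all moments. We have $1/\Omega\le q_P,q_Q\le\Omega$ and $|g|\le\Omega$. Since $2d_{\mathrm G_\sigma}=\mathbb E[g^2/(\sqrt{q_P}+\sqrt{q_Q})^2]$,
$$\tfrac18\,\mathbb E[g^2/\Omega]\le d_{\mathrm G_\sigma}\le\tfrac18\,\mathbb E[g^2\Omega].$$
Hölder's inequality gives
$$\mathbb E[g^2\Omega]\le(\mathbb Eg^2)^\beta\big(\mathbb E[g^2\Omega^{1/(1-\beta)}]\big)^{1-\beta},$$
$$\mathbb Eg^2\le(\mathbb E[g^2/\Omega])^\beta\big(\mathbb E[g^2\Omega^{\beta/(1-\beta)}]\big)^{1-\beta},$$
$$S_\sigma\le S_{\sigma'}^{\,\beta}\Big(\sum_{j\ge1}\frac{(\sigma'/\sigma)^{2j/(1-\beta)}}{\sigma'^{\,2j}j!}\Big)^{1-\beta}.$$
The last factor in each line is bounded by a constant. ∎

### Proof of Theorem 5.1

In each row we compute $\theta$ and show that it is witnessed by pairs supported on $[0,1/4]$. The equality argument of Appendix C, applied to these pairs, then gives the last column with $\mathcal X_0=\mathcal X$.

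*Row 1.* Chaining the inequalities of Lemma D.1 gives $d_{\mathrm G_\sigma}\le Cd_{\mathrm G_{\sigma'}}^{\,\beta^3}$ for all $\beta<1$. So $\theta=1$. For equality, use the point masses at $0$ and $1/4$.

*Row 2.* Binomial probabilities are polynomials in $p$ of degree at most $k$. Hence
$$d_{\mathrm{Bin}_k}\le C\max_{j\le k}|m_j|\le CS_\sigma^{1/2}\le Cd_{\mathrm G_\sigma}^{\,\beta/2}.$$
For the point masses at $0$ and at $s\in(0,1/4]$,
$$d_{\mathrm{Bin}_k}=1-(1-s)^{k/2}\asymp s,\qquad d_{\mathrm G_\sigma}=1-e^{-s^2/(8\sigma^2)}\asymp s^2.\tag{D.1}$$
So $\theta=1/2$.

*Row 3, the inequality $\theta\ge1/2$.* Let $v=(\int_0^1g^2\,dz)^{1/2}$. On $[0,1]$, the densities involved are bounded above and below, so $v^2\le Cd_{\mathrm{Tr}_\sigma}$.

For $r\ge1$, let $g_r$ be the Taylor polynomial of $g$ at 0 of degree $r-1$. Then
$$|g(z)-g_r(z)|\le\frac{2\,(|z|/\sigma^2)^r\,e^{|z|/\sigma^2}}{r!}.\tag{D.2}$$
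Thus $\|g_r\|_{L^2[0,1]}\le v+C^r/r!$.

The coefficients of a polynomial of degree less than $r$ are at most $C^r$ times its $L^2[0,1]$ norm. This follows by expanding it in shifted Legendre polynomials, since the one of degree $j$ has coefficients at most $8^j$ in absolute value.

Now use $\mathbb Ez^{2j}\le C^jj!$ for $g_r$, and (D.2) with Cauchy–Schwarz for the remainder. We obtain
$$S_\sigma^{1/2}\le C^r\sqrt{r!}\,\Big(v+\frac1{r!}\Big).$$
If $v=0$, letting $r\to\infty$ gives $S_\sigma=0$. For small $v>0$, take the largest $r$ with $r!\le1/v$. Then $S_\sigma\le C^r/r!=v^{1-o(1)}$ as $v\to0$. Together with Lemma D.1, this gives $d_{\mathrm G_\sigma}\le Cd_{\mathrm{Tr}_\sigma}^{\,\beta}$ for every $\beta<1/2$.

*Row 3, the inequality $\theta\le1/2$.* Take $r+4$ equally spaced points in $[0,1/4]$, including its endpoints. Choose a non-zero signed measure $\Delta$ on them that annihilates the following $r+3$ functions of $p$:

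- the constant 1;
- the probabilities that the truncated label equals 0 and that it equals 1;
- $p^je^{-p^2/(2\sigma^2)}$ for $0\le j<r$.

After scaling, the positive and negative parts of $\Delta$ form a pair $(P,Q)$. The two laws of the truncated label have the same atoms, and $g_r=0$. By (D.2),
$$d_{\mathrm{Tr}_\sigma}\le C^r/(r!)^2.$$

Next, interpolate the signs of $\Delta$ by a polynomial of degree at most $R=r+3$. The denominator of the $i$th Lagrange basis polynomial has absolute value $i!\,(R-i)!/(4R)^R\ge(8e)^{-R}$. So the interpolating polynomial has coefficients at most $C^r$ in absolute value. Its integral against $\Delta$ is 2. Hence $|m_j|\ge C^{-r}$ for some $1\le j\le R$, and
$$S_\sigma\ge C^{-r}/r!.$$
By Lemma D.1, $d_{\mathrm G_\sigma}\ge(r!)^{-1-o(1)}$ as $r\to\infty$. Combined with the inequality just proved, these pairs satisfy $d_{\mathrm{Tr}_\sigma}\to0$ and $d_{\mathrm G_\sigma}=d_{\mathrm{Tr}_\sigma}^{\,1/2+o(1)}$.

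*Row 4.* If $W$ has finitely many labels, then $PW=QW$ amounts to finitely many linear conditions on $\Delta$. So it holds for some distinct finitely supported $P,Q$ on $[0,1/4]$. Some moment of $\Delta$ is non-zero, so $d_{\mathrm G_\sigma}>0=d_W$.

*Row 5.* Give the point $i/(4k+4)$ the weight $2^{-k}\binom{k+1}i$, for $0\le i\le k+1$. Let $P$ consist of the even $i$ and $Q$ of the odd $i$. Then $\Delta$ is a finite difference of order $k+1$, so $m_1=\dots=m_k=0$ and $m_{k+1}\ne0$. Hence $d_{\mathrm{Bin}_k}=0<d_{\mathrm{Bin}_{k+1}}$. ∎

### Proof of Theorem 5.2

Necessity follows from rows 2 and 4 of Theorem 5.1. For sufficiency, apply Lemma C.1 with $\epsilon_j=2^{-j}$.

Suppose first that $b\le a\le b+\tau$. Let $Q$ be uniform on $\{1/16,3/16\}$, and let $P_j$ be the point mass at $1/8+s_j$, where $s_j=\epsilon_j^{(a-b)/2}/16$. Then
$$d_{\mathrm{Bin}_1}\asymp s_j^2\asymp\epsilon_j^{\,a-b}.$$
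The moments $m_1=s_j$ and $m_2=s_j/4+s_j^2-1/256$ cannot both be small. By Lemma D.1, $d_{\mathrm G_\sigma}$ is bounded below. Taking $w=b$ gives the exponents $(a,b)$.

Suppose next that $a\le b\le a+\min(a,\tau/2)$, and put $x=b-a$. Use the point masses at $0$ and $\epsilon_j^x/4$. By (D.1),
$$d_{\mathrm{Bin}_1}\asymp\epsilon_j^x,\qquad d_{\mathrm G_\sigma}\asymp\epsilon_j^{2x},$$
and $2x\le\tau$. Taking $w=a-x\ge0$ gives the exponents $(a,a+x)=(a,b)$. ∎
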